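# Approachability with activeness functions is undecidable beyond product sets

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We consider finite repeated games with vector payoffs in which each coordinate is averaged only over the stages where the decision maker chose certain actions, as in the definition of internal regret. We ask which convex sets she can approach. When the target is a product of convex sets, each concerning averages over the same stages, we give an exact one-shot characterization, valid under imperfect monitoring. Our main result is that no effective characterization exists for general convex targets. Even when monitoring is perfect and the target only requires some averages not to exceed others, approachability is undecidable, and no algorithm approximates the smallest distance from the target that can be guaranteed. This yields a dichotomy for convex semi-algebraic requirements with nonempty interior: products of intervals lead to a decidable problem, and every other shape leads to an undecidable one.

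Journal of Economic Literature classification numbers: C61, C72, C73, D81

Keywords: approachability, activeness functions, internal regret, imperfect monitoring, undecidability.

## 1 Introduction

A decision maker (DM) repeatedly chooses an action without knowing the state of nature, and is judged by several long-run averages. Often an average is taken only over the stages in which she chose certain actions. Internal regret is the leading example: each action is evaluated on the stages in which it was used. Which requirements on such conditional averages can she meet, whatever nature does?

When every average runs over all stages, Blackwell (1956) gave the answer. A closed convex set is approachable exactly when the DM can answer each mixed action of nature so that the expected payoff lies in the set. Perchet (2011) found the corresponding condition for imperfect monitoring.

To treat conditional averages, Lehrer (2002) introduced activeness functions, which specify the coordinates that count at each stage. Lehrer and Solan (2014) let activeness depend on the DM's current action, and showed that a certain cube is approachable in an auxiliary game of this kind. They deduced that for any attitude to uncertainty there is a strategy with almost no regret on each mixed action played infinitely often, however rarely.

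A cube restricts each average separately, but many requirements compare averages. A hospital may ask a doctor to keep the complication rate of each treatment below a given level, which is a product requirement. It may also ask that the complication rate among the patients she sends home not exceed the rate among those she admits. This is still a linear inequality, but it links two averages over different stages, and the doctor's own choices determine both denominators. One would like a version of Blackwell's theorem that covers all convex requirements of this sort.

We show that there is none, and locate the point at which the theory stops.

- For product targets, the smallest distance from the target that the DM can guarantee is given by a one-shot formula, under any monitoring structure (Theorem 1).
- For targets defined by inequalities $z_1\le z_2,\ z_3\le z_4,\dots$, this distance cannot be approximated by any algorithm, and approachability is undecidable (Theorem 2). This is the main result. It concerns a single payoff matrix, with no state variable, no chance moves, and perfect monitoring.
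- The half-plane in Theorem 2 can be replaced by any closed convex semi-algebraic set with nonempty interior, except a product of intervals (Theorem 3).

The closest positive result is due to Perchet (2014, Proposition 1.9 of the arXiv version), who treats products of intervals under perfect monitoring, with activeness depending on the current actions. Mannor and Shimkin (2008) treat the case in which all coordinates have a common denominator. The sufficiency part of Theorem 1 follows the scheme of Lehrer and Solan (2014). In place of their approachability argument we combine the minmax theorem with a supermartingale, as Vovk and Shafer (2005) do for forecasting.

On the negative side, Mannor and Tsitsiklis (2009) proved that Blackwell's condition is NP-hard to check. For polyhedra it is nevertheless decidable, being a first-order statement about real numbers. Madani, Hanks, and Condon (2003) proved inapproximability for Markov decision problems with a hidden state. Velner (2015) proved undecidability for games on graphs whose objective is a Boolean combination of mean-payoff conditions. Like Velner, we alternate between resetting and simulating a Minsky machine. His construction has a graph to store the current instruction, uses disjunctions in the objective, and gives a winning margin that depends on the halting time. Here there is no graph, the target is convex, and the margin is computed in advance. The simulation must therefore withstand errors of a fixed size for an unbounded time.

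Section 2 contains the model and the statements, and Section 3 the proofs. The appendix contains the error-tolerant simulation of Minsky machines.

## 2 The Model and the Main Results

### 2.1 The Model

A *game* consists of finite sets $A$ of actions, $\Omega$ of states and $S$ of signals, a monitoring structure $\mathfrak s:A\times\Omega\to\Delta(S)$, and finitely many *coordinates*. Coordinate $k$ has a payoff function $z_k:A\times\Omega\to\mathbb R$ and a nonempty *activity set* $A_k\subseteq A$. Put $X=\Delta(A)$ and $Y=\Delta(\Omega)$, and extend $\mathfrak s$ and $z_k$ multilinearly. All distances are in the supremum norm.

At stage $t$ the DM and nature simultaneously choose $a^t$ and $\omega^t$. The DM then observes a signal $s^t$ drawn from $\mathfrak s(a^t,\omega^t)$, which reveals her own action. Monitoring is *perfect* if it also reveals the state. The DM remembers her signals and her private randomizations. Nature's choice may depend on the whole past play. Strategies $\sigma$ of the DM and $\tau$ of nature induce a distribution $\mathbb P_{\sigma,\tau}$ over plays.

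Coordinate $k$ is *active* at stage $t$ if $a^t\in A_k$. Its average is

$$\widehat Z^T_k:=\frac{\sum_{\{t\le T:\ a^t\in A_k\}}z_k(a^t,\omega^t)}{|\{t\le T: a^t\in A_k\}|},$$

with $0/0:=0$. Let $J$ be the random set of coordinates that are active infinitely often. For a nonempty closed set $C$, let $d_J(z,C):=\inf_{c\in C}\max_{k\in J}|z_k-c_k|$. A maximum over the empty set is $0$.

**Definition 1.** *The set $C$ is* $\varepsilon$-approachable *if the DM has a strategy $\sigma$ such that for every $\tau$,*

$$\limsup_{T\to\infty}d_J(\widehat Z^T,C)\le\varepsilon,\qquad \mathbb P_{\sigma,\tau}\text{-a.s.}$$

*The infimum of all such $\varepsilon$ is denoted by $\mathrm{val}(C)$. The set is* approachable *if $\mathrm{val}(C)=0$.*

### 2.2 Product Targets

Call $C$ a *product target* if the coordinates are partitioned into blocks $1,\dots,n$, the coordinates in each block have the same activity set, and $C=C_1\times\dots\times C_n$ with each $C_k$ nonempty, closed and convex. When discussing product targets, we let $A_k$, $z_k$ and $\widehat Z_k^T$ refer to block $k$.

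If $x(A_k)>0$, the conditional expected payoff of block $k$ is

$$\widehat z_k(x,y):=\frac1{x(A_k)}\sum_{a\in A_k}x(a)z_k(a,y).$$

Let $Y(x,y):=\{y'\in Y:\mathfrak s(x,y')=\mathfrak s(x,y)\}$. This is a polytope, and since signals reveal actions it depends on $x$ only through its support. Define

$$\mathrm{err}(x,y):=\max_{y'\in Y(x,y)}\ \max_{\{k:\ x(A_k)>0\}}d\big(\widehat z_k(x,y'),C_k\big).$$

**Theorem 1.** *For every game and every product target $C$,*

$$\mathrm{val}(C)=\sup_{y\in Y}\inf_{x\in X}\mathrm{err}(x,y).\tag{1}$$

**Remark 1.** Only the signals of actions in the support of $x$ enter Eq. (1). Experimentation is not free in this model, because an action that is tried infinitely often is evaluated even if its frequency vanishes.

**Remark 2.** To recover the setting of Lehrer and Solan (2014), take as actions finitely many fully mixed actions $x_\ell$, one for each point $y_\ell$ of a fine grid of $Y$. Let block $\ell$ be active when $x_\ell$ is chosen, let its payoff be the footprint $(\mathfrak s(a,\omega))_{a}$ of the state, and let $C_\ell$ be a small ball around the footprint of $y_\ell$. If these balls cover all footprints, the right-hand side of Eq. (1) is $0$.

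### 2.3 Targets that Compare Averages

Once two activity sets are linked, it is no longer enough to have an answer to every stationary strategy of nature.

**Example 1.** *Let $A=\Omega=\{0,1\}$, with perfect monitoring. Coordinate 1 is always active and has payoff $a-\omega$. Coordinates 2 and 3 have payoff $\omega$, and are active when $a=1$ and when $a=0$, respectively. Let $C=\{z: z_1=0,\ z_2\le z_3\}$. Against a stationary strategy $y$, the stationary strategy $x=y$ meets the target.*

*Suppose instead that nature repeatedly plays $0$ for $n$ stages and then $1$ for $n$ stages, each time with $n$ much larger than the length of the past. To keep $\widehat Z_1$ near $0$, the DM must play mostly $0$ in the first half and mostly $1$ in the second. Then $\widehat Z_2$ is near $1$ and $\widehat Z_3$ is near $0$. Thus $C$ is not approachable.*

One might hope to repair the one-shot condition. Our main result rules out every effective repair.

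A *Minsky machine* has two registers holding nonnegative integers, both initially $0$, and a finite list of instructions of three types:

- add 1 to a register and go to a given instruction;
- if a register is $0$, go to one instruction, and otherwise subtract 1 from it and go to another;
- halt.

It is undecidable whether a given machine halts (Minsky, 1967).

**Theorem 2.** *There is an algorithm that, given a Minsky machine $M$, constructs a rational $\varepsilon>0$ and a game with perfect monitoring, rational payoffs in $[-2,2]$, and an even number $2n$ of coordinates, such that the following holds for*

$$C=\{z\in\mathbb R^{2n}: z_{2k-1}\le z_{2k},\ k=1,\dots,n\}.$$

*(i) If $M$ does not halt, there are a stage $T_0$ and a pure strategy of the DM under which $\widehat Z^T\in C$ for every $T\ge T_0$, whatever nature does.*

*(ii) If $M$ halts, nature has a pure strategy such that on every play consistent with it, for some $k$, the coordinates $2k-1$ and $2k$ are both active infinitely often and $\widehat Z^T_{2k-1}>\widehat Z^T_{2k}+\varepsilon$ for infinitely many $T$.*

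*Hence $\mathrm{val}(C)=0$ in case (i) and $\mathrm{val}(C)\ge\varepsilon/2$ in case (ii). No algorithm decides whether a convex polyhedron is approachable, and none computes $\mathrm{val}(C)$ to a prescribed accuracy.*

**Remark 3.** The theorem does not depend on the conventions in Definition 1. It remains true if one demands a single strategy for all accuracies, or uniform convergence, or if one also counts the coordinates that are active finitely often. The number of states in the construction does not depend on $M$.

**Remark 4.** Apply the theorem to a machine that searches for a contradiction in ZFC. If ZFC is consistent, we obtain a finite game and an approachable polyhedron whose approachability cannot be proved in ZFC.

### 2.4 The Dichotomy

Fix a set $D\subseteq\mathbb R^d$, viewed as a type of requirement on $d$ averages. An *instance of type $D$* is a game with rational data and $dn$ coordinates, for some $n$, together with the target $D^n$. The activity sets are arbitrary.

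**Theorem 3.** *Let $D$ be a closed convex set with nonempty interior that is semi-algebraic over $\mathbb Q$.*

*(i) If $D$ is a product of intervals, then for instances of type $D$ the value is an algebraic number that can be computed exactly. In particular, approachability is decidable.*

*(ii) Otherwise, approachability is undecidable for instances of type $D$, and no algorithm computes the value to a prescribed accuracy. This holds even under perfect monitoring.*

For example, squares fall under (i) and discs under (ii).

**Remark 5.** We leave open the case of sets $D$ with empty interior, the case of a target that is a single half-space, and the case in which nature alone determines activeness.

## 3 Proofs

### 3.1 Proof of Theorem 1

Denote the right-hand side of Eq. (1) by $V$.

**Step 1: $C$ is $\varepsilon$-approachable for every $\varepsilon>V$.**

For each $y$ choose $x_y$ with $\mathrm{err}(x_y,y)<\varepsilon$. By compactness there is $\delta_y\in(0,1)$ such that

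$$\|\mathfrak s(x_y,y')-\mathfrak s(x_y,y)\|\le\delta_y\ \Longrightarrow\ d(\widehat z_k(x_y,y'),C_k)<\varepsilon\ \text{ whenever }x_y(A_k)>0.\tag{2}$$

The relatively open sets $O_y:=\{y':\|\mathfrak s(x_y,y')-\mathfrak s(x_y,y)\|<\delta_y/2\}$ cover $Y$. Take a finite subcover and denote its data by $(y_\ell,x_\ell,\delta_\ell,O_\ell)$, $\ell=1,\dots,L$. To each label $\ell$ attach the $2|S|$ *tests*

$$g(s)=\pm\big(\mathbf 1_{\{s=s'\}}-\mathfrak s(x_\ell,y_\ell)(s')\big)-\delta_\ell,\qquad s'\in S.$$

They satisfy $|g|\le2$. If $y\in O_\ell$, their means under $\mathfrak s(x_\ell,y)$ are at most $-\delta_\ell/2$. Put $\gamma:=\min_\ell\delta_\ell/8$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathbb E_{\mathfrak s(x_\ell,y)}\big[e^{\gamma g}\big]\le1-\gamma\delta_\ell/2+4\gamma^2\le1,\qquad\forall y\in O_\ell.\tag{3}$$

At stage $t$ the DM draws a label $\ell^t$ and then plays $x_{\ell^t}$. Let

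$$\Phi^T:=\sum_\ell\ \sum_{\text{tests }g\text{ of }\ell}\exp\Big(\gamma\sum_{\{t\le T:\ \ell^t=\ell\}}g(s^t)\Big).$$

Given the past, the expected increment of $\Phi$ is bilinear in the distribution of the label and that of the state, with coefficients known to the DM. By Eq. (3), for every $y$ some label makes it nonpositive. By the minmax theorem, some distribution over labels makes it nonpositive for all states. The DM uses this distribution. Against every $\tau$, the process $\Phi^T$ is then a nonnegative supermartingale, so it is almost surely bounded.

Consider a label $\ell$ that is drawn infinitely often. Since $\Phi^T$ is bounded, every limit point of the empirical distribution of signals on the $\ell$-stages is within $\delta_\ell$ of $\mathfrak s(x_\ell,y_\ell)$. Let $\widehat\omega^T_\ell$ be the empirical distribution of states on these stages. By the strong law for martingales, the empirical distribution of $(a,\omega,s)$ on them differs by $o(1)$ from the distribution induced by $(x_\ell,\widehat\omega_\ell^T)$. Hence every limit point $y'$ of $\widehat\omega^T_\ell$ satisfies the hypothesis of Eq. (2).

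It follows that if $x_\ell(A_k)>0$, the average of $z_k$ over the $\ell$-stages in which block $k$ is active is asymptotically within $\varepsilon$ of $C_k$. If block $k$ is active infinitely often, then $\widehat Z_k^T$ is, up to $o(1)$, a convex combination of such averages. The claim follows because $C_k$ is convex.

**Step 2: $C$ is not $\varepsilon$-approachable for $0\le\varepsilon<V$.**

Choose $\varepsilon'>\varepsilon$ and $y$ such that $\mathrm{err}(x,y)>\varepsilon'$ for all $x$. Fix $\sigma$, and let $\tau$ be the stationary strategy $y$. There are $A'\subseteq A$ and $T_1$ such that the following event $E$ has positive probability: only actions in $A'$ are played after $T_1$, and each of them is played infinitely often.

Let $x^T$ be the empirical distribution of actions in stages $T_1+1,\dots,T$. On $E$ its support is eventually $A'$, so $Y(x^T,y)$ is eventually a fixed polytope. The function $y'\mapsto d(\widehat z_k(x,y'),C_k)$ is convex, so its maximum over this polytope is attained at a vertex. There are therefore a vertex $y'$, a block $k$ with $A_k\cap A'\neq\emptyset$, and an event $E'\subseteq E$ of positive probability, determined by the DM's actions, on which

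$$d(\widehat z_k(x^T,y'),C_k)>\varepsilon'\quad\text{for infinitely many }T.$$

Let $\tau'$ play $y$ up to stage $T_1$ and $y'$ afterwards. As long as the DM uses only $A'$ after $T_1$, her signals have the same conditional distributions under $\tau$ and $\tau'$. Hence $\mathbb P_{\sigma,\tau'}(E')=\mathbb P_{\sigma,\tau}(E')>0$. Under $\tau'$, the strong law applied to each action in $A'$ gives $\widehat Z_k^T-\widehat z_k(x^T,y')\to0$ almost surely on $E'$. Thus $\sigma$ fails against $\tau'$. ∎

### 3.2 Proof of Theorem 2

#### 3.2.1 Programs with approximate guards

We first replace Minsky machines by a model in which counters only increase and comparisons need only be roughly correct.

A *program* is a finite directed graph with an initial vertex, together with a finite set $H$ of *counters*. Each edge is labeled by a counter. Each vertex carries a possibly empty set of *guards* of the form "$n_g\le n_h$", where $g,h\in H$. Along a path from the initial vertex, $n_h$ equals 1 plus the number of edges labeled $h$ traversed so far.

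For $K\ge1$, such a path is a *$K$-run* if $n_g\le Kn_h$ at every visit to a vertex that carries the guard "$n_g\le n_h$". Thus a $1$-run obeys the guards exactly.

**Proposition 1.** *Given a Minsky machine $M$ and an integer $K\ge2$, one can construct a program with 25 counters that has an infinite $1$-run if $M$ does not halt, and has no infinite $K$-run if $M$ halts.*

Proposition 1 is proved in Appendix A. We apply it with $K=300$.

#### 3.2.2 The proof

The game stores the program's configuration in the numbers of times that actions were played. The current vertex or edge is the most frequently played among certain actions, called modes. Each counter is recorded twice, on a logarithmic scale. Nature can keep the first record from growing too fast, and the target forces the DM to make the second grow fast enough. A guard compares the second record of one counter with the first record of another. Finally, nature can force a restart, so that the DM gains nothing from misbehaving for finitely many stages.

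We define the game in Steps 1 and 2, prove (i) in Step 3, and prove (ii) in Steps 4 and 5.

**Step 1: Preparing the program.**

Add a new counter, so that $|H|=26$. Split every edge into two, the first keeping its label and the second labeled by the new counter. Then add a new initial vertex, with no guards and no incoming edges, and with the same outgoing edges as the old one. Every noninitial vertex $v$ now has a counter $j(v)$ such that

$$\text{all edges entering }v\text{ have label }j(v),\text{ and no edge leaving }v\text{ does.}\tag{4}$$

Next, take one copy of each vertex, with the same guards, for every *parity* $\pi\in\{0,1\}^H$. An edge labeled $h$ leads from each copy of its tail to the copy of its head whose parity differs exactly in coordinate $h$. All copies of the initial vertex are called initial. These changes do not affect the existence of infinite $1$-runs or $K$-runs, whichever initial copy is used. From now on, vertices and edges are those of the new graph.

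**Step 2: Defining the game.**

The set $Q$ of *modes* consists of the vertices, the edges, and one more element $F$. An edge is *adjacent* to its two endpoints, and $F$ is adjacent to all other modes. No other pairs are adjacent. The actions and the states are

$$A:=Q\cup\{\rho\}\cup\{b_h,c_h^0,c_h^1:h\in H\},\qquad\Omega:=\{0,1\}^{H\cup\{*\}}.$$

Put $B:=\{b_h:h\in H\}$ and

$$m:=100|A|,\qquad\eta:=m^{-20},\qquad\kappa:=m^{-105},\qquad\varepsilon:=m^{-107}.$$

The following quantities are evaluated at the end of stage $T$.

- $N(a)$ is the number of times $a$ was played, and $N(A'):=\sum_{a\in A'}N(a)$.
- $r(a,a'):=N(a)/(N(a)+N(a'))$.
- $u_q:=(N(q)-N(\rho))/(N(q)+N(\rho))$, for $q\in Q$.
- $f_h(i)$ is the frequency of $\omega_h=i$ among the stages in which $b_h$ was played.
- $w$ is the frequency of $\omega_*=1$ among all stages.

Each mode has a list of *conditions*. Those of a vertex $v$ with parity $\pi$ are:

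(V1) $f_h(\pi_h)\ge\frac12$ for every $h\in H$.

(V2) If $v$ is not initial and $j=j(v)$, then $f_j(\pi_j)\ge\frac34$, $\ f_j(1-\pi_j)\ge\kappa$, and $r(c_j^{\pi_j},c_j^{1-\pi_j})\ge1-\frac1m$.

(V3) $r(b_h,c_g^{\pi_g})\ge\frac12$ for every guard "$n_g\le n_h$" of $v$.

An edge with label $h$ has the conditions (V1) and (V2) of its tail, except that for this one counter $h$, (V1) is weakened to $f_h(\pi_h)\ge\kappa$. Here $\pi$ is the parity of the tail. The mode $F$ has the single condition $w\ge\eta$.

Every condition has the form $\varphi\ge\theta$, where $\varphi\in[0,1]$ is a frequency and $\theta\in[\kappa,1]$ is a constant. The target is defined by the following inequalities.

(I1) $\dfrac{N(\rho)}{N(\rho)+N(Q)}\le\dfrac1{1+m^2}$.

(I2) $u_q\le1-u_{q'}$, for all distinct nonadjacent modes $q,q'$.

(I3) $\theta u_q\le\varphi$, for every mode $q$ and every condition $\varphi\ge\theta$ of $q$.

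(I4) $\eta\le N(B)/T$.

(I5) $\eta\le N(a)/T+1-w$, for every $a\in A$.

Each side of each inequality is the average of a rational payoff in $[-2,2]$ over the stages in which the action lies in a fixed set. For example, $u_q$ has activity set $\{q,\rho\}$, with payoff $1$ at $q$ and $-1$ at $\rho$. Constants, and both sides of (I4) and (I5), have activity set $A$. Giving each side its own coordinate, we obtain a game and a target of the required form.

**Step 3: If $M$ does not halt, the DM can stay in $C$.**

Fix an infinite $1$-run. To *raise* an action to a number means to play it until its count equals that number. The DM is *settled in* $q$ if $N(q)=m^2N(\rho)$ and $N(q')\le N(\rho)$ for all other modes $q'$. Her strategy is composed of *operations* of three kinds.

- A *single play* of an action $b_h$ or $c_h^i$.
- A *switch* from the mode $q$ in which she is settled to an adjacent mode $q'$. With $N_0$ the current count of $\rho$, she raises $q'$ to $m^4N_0$ and then $\rho$ to $m^2N_0$. She is then settled in $q'$.
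- A *reset*, which has three parts. First she switches to $F$. Second, with $R$ the number of stages played so far, she raises $F$ to $m^2R$, then $\rho$ to $R$, and then every other action to $R$. Third, she switches to an initial vertex whose parity satisfies $f_h(\pi_h)\ge\frac12$ for all $h$.

A switch, and each part of a reset, multiplies $T$ by at most $m^3$. Hence every operation multiplies $T$ by at most $m^9$. At the end of a reset every action has frequency at least $m^{-6}$.

The DM opens by playing each action once, raising $F$ to $m^2$, and performing the last two parts of a reset. We count this opening as a reset and denote its length by $T_0$. After each operation she inspects $w$. If $w\ge\frac12$, she performs a reset. Otherwise she performs the next operation of a simulation of the $1$-run, which starts afresh after every reset.

To simulate an edge $e$ with label $h$, from a vertex of parity $\pi$ to a vertex $v'$, she proceeds as follows.

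1. She switches to $e$.
2. She makes single plays of $b_h$ until $f_h(\pi_h)\le2\kappa$. This may never happen.
3. She raises $c_h^{1-\pi_h}$ to $mN(c_h^{\pi_h})$ by single plays.
4. She switches to $v'$.

We check, by induction along the run, that the conditions of a vertex or an edge hold from the start of the switch into it until the end of the switch out of it. A switch does not alter the frequencies in these conditions. The conditions of the initial vertex hold by the choice of its parity, and those of a vertex imply those of its outgoing edges.

One play of $b_h$ can at most halve $f_h(\pi_h)$, so this frequency stays above $\kappa$ during item 2. By (4), items 2 and 3 do not affect the conditions (V2) of the tail. Item 2 starts with $f_h(\pi_h)\ge\frac12$. If it ends, it has therefore multiplied $N(b_h)$ by at least $1/(4\kappa)\ge m^{104}$. Consequently, just before the switch to $v'$, with $\pi'$ and $(n_g)$ the parity and the counter values at $v'$,

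$$N(b_g)\ge Rm^{104(n_g-1)},\qquad N(c_g^{1-\pi'_g})\le N(c_g^{\pi'_g})=Rm^{n_g-1},\qquad\forall g\in H.\tag{5}$$

Here $R$ refers to the last reset. Items 2 and 3 establish (V1) and (V2) for $v'$. Condition (V3) follows from Eq. (5), because the run obeys its guards.

We now verify the inequalities at every stage $T\ge T_0$.

*(I1) and (I2).* The order in which actions are raised ensures that some mode always has count at least $m^2N(\rho)$. At most two modes have $u_q>0$, and if there are two, they are adjacent.

*(I3).* This holds when $u_q\le0$, and also when the conditions of $q$ hold. That covers vertices and edges. The quantity $u_F$ is positive only during a reset. A reset starts with $w\ge\frac12$, so $w\ge m^{-9}/2\ge\eta$ throughout it.

*(I4).* Consider a stage outside a reset, or at the end of one, at which $p$ edges have been completed since the last reset. Some counter labels at least $p/26$ of them, so $N(B)\ge Rm^{4p}$ by Eq. (5). The count of $\rho$ is $m^2R$ at the end of the reset and is multiplied by $m^4$ per edge. Hence every action outside $B$ has count at most $Rm^{4p+8}$, and $N(B)/T\ge m^{-9}$. During a subsequent reset this frequency remains at least $m^{-18}\ge\eta$.

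*(I5).* If the previous operation was a reset, every action has frequency at least $m^{-15}$ during the current one. Otherwise the previous operation began with $w<\frac12$, and so $1-w\ge m^{-18}/2\ge\eta$.

This proves (i).

**Step 4: A strategy for nature.**

Call a stage *clean* if at its end every action has been played and each of (I1)–(I5) holds up to $\varepsilon$. Call a mode *maximal* if no mode has a larger count.

**Lemma 1.** *At a clean stage, any two distinct maximal modes are adjacent. Moreover, every condition $\varphi\ge\theta$ of a maximal mode holds in the weaker form $\varphi\ge(1-\frac1m)\theta$.*

**Proof.** By (I1), $N(Q)\ge m^2N(\rho)/2$. A maximal mode $q$ therefore satisfies $N(q)\ge N(Q)/|A|\ge50mN(\rho)$, and so $u_q\ge1-\frac1{25m}$. The first claim follows from (I2). The second follows from (I3), since $\varepsilon\le\theta/(2m)$. ∎

Nature plays in rounds, each consisting of three phases. To *balance* means to choose each $\omega_h$, $h\in H$, to be a value that has occurred least often in the past $b_h$-stages.

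*Phase 1.* Nature plays $\omega_*=1$ and balances. The phase ends at the first of its stages $T_1\ge20/\eta$ at which $N(a)\ge\eta T_1/2$ for all $a$ and, for every $h$, the numbers of $b_h$-stages with $\omega_h=0$ and with $\omega_h=1$ differ by at most one.

Suppose this phase never ends. Then some action has frequency below $\eta/2$ infinitely often, since otherwise every $b_h$ would be played infinitely often, balance would be reached, and the phase would end. As $w\to1$, (I5) is then violated by more than $\varepsilon$ infinitely often. Both of its coordinates are always active, so the conclusion of (ii) holds. We may therefore assume that Phase 1 always ends.

*Phase 2.* Nature plays $\omega_*=0$ and balances until stage $T_2:=2T_1/\eta$. Since $N(b_h)\ge10$, at that stage

$$w\le\eta/2,\qquad0.45\le f_h(i)\le0.55,\qquad\eta^2T_2/4\le N(a)\le T_2,\qquad\forall h,i,a.\tag{6}$$

*Phase 3.* This phase ends at the first stage $T\ge T_2$ that is not clean, and then a new round begins. Nature keeps playing $\omega_*=0$. By Lemma 1 and Eq. (6), $F$ is not maximal at any of the clean stages $T_2,T_2+1,\dots$ of this phase. To specify the other components of the state, we define a leader and a mark along these stages.

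The *leader* at $T_2$ is a maximal mode, chosen by a fixed rule. It remains the leader until another mode overtakes it, and that mode becomes the leader. The two were both maximal one stage earlier, so successive leaders are adjacent.

By Eq. (6) and the first condition in (V2), the leader at $T_2$ is an initial vertex or an edge leaving one. Place a *mark* on this vertex. Whenever a vertex becomes the leader, move the mark to it. The leader is thus always the marked vertex or an edge incident to it.

If the marked vertex is $v$, with parity $\pi$, then at the next stage nature plays

$$\omega_h=\begin{cases}\pi_h&\text{if }v\text{ is not initial and }h=j(v),\\ 1-\pi_h&\text{otherwise.}\end{cases}\tag{7}$$

**Step 5: If $M$ halts, Phase 3 always ends.**

Suppose that all stages from $T_2$ on are clean. We show that the mark traces an infinite $300$-run, contrary to Proposition 1.

*(a) The mark moves only forward.* Let $v$ be a noninitial marked vertex with parity $\pi$, and let $j=j(v)$. When $v$ received the mark it was maximal, so $f_j(\pi_j)>0.74$ by Lemma 1. By Eq. (7) this persists up to and including the stage at which the mark leaves $v$. The tail of an edge entering $v$ has parity $1-\pi_j$ in coordinate $j$. By (V1), it can be maximal only if $f_j(1-\pi_j)>0.49$, which is impossible. The mark therefore follows a directed path from an initial vertex. Let $(n_h)$ be the counter values along this path.

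*(b) The first records grow slowly.* We claim that

$$N(b_h)\le T_2\,m^{106n_h}.\tag{8}$$

Let the mark be at $v$, with parity $\pi$, and let $\omega$ be given by Eq. (7). For every $h$, the leader has a condition $f_h(1-\omega_h)\ge\theta$ with $\theta\ge\kappa$. Indeed:

- If $\omega_h=1-\pi_h$, this is (V1) or its weakened form. Note that the tail of an edge entering $v$ has the same parity as $v$ in coordinate $h$.
- If $h=j(v)$ and the leader is $v$ or an edge leaving $v$, this is the second condition in (V2).
- If $h=j(v)$ and the leader is an edge entering $v$, this is the weakened (V1) of that edge.

One more stage can at most halve a frequency. By Lemma 1, after each stage of Phase 3 we therefore have $f_h(1-\omega_h)\ge m^{-106}$, where $\omega$ is the state just played.

During an interval in which $\omega_h$ is constant, the number of $b_h$-stages with the opposite value is fixed, and it is at most the value of $N(b_h)$ at the start of the interval. So $N(b_h)$ grows by a factor of at most $m^{106}$ in such an interval. By (4) and Eq. (7), $\omega_h$ changes only when the mark leaves a vertex $v$ with $j(v)=h$. There have thus been at most $n_h$ such intervals, and Eq. (8) follows.

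*(c) The path is infinite.* Otherwise $N(B)$ is bounded by Eq. (8), whereas (I4) gives $N(B)\ge(\eta-\varepsilon)T$.

*(d) The second records grow fast.* When the mark arrives at a vertex of parity $\pi$ along an edge labeled $g$, (V2) and Lemma 1 give $r(c_g^{\pi_g},c_g^{1-\pi_g})\ge1-\frac2m$. Hence $N(c_g^{\pi_g})\ge\sqrt m\,N(c_g^{1-\pi_g})$. The parity $\pi_g$ flips exactly at these arrivals, and counts never decrease. By Eq. (6) and induction,

$$N(c_g^{\pi_g})\ge\frac{\eta^2T_2}4\,m^{(n_g-1)/2},\tag{9}$$

where $\pi$ is the parity of the marked vertex.

*(e) The guards hold up to a factor of 300.* When the mark arrives at a vertex with the guard "$n_g\le n_h$", (V3) and Lemma 1 give $N(c_g^{\pi_g})\le2N(b_h)$. Since $8/\eta^2\le m^{41}$, Eqs. (8) and (9) yield

$$\frac{n_g-1}2\le41+106n_h.$$

Thus $n_g\le83+212n_h\le300n_h$, and we have reached the desired contradiction.

Consequently there are infinitely many rounds. The condition that ends Phase 1 implies that every action is played infinitely often, so every coordinate is active infinitely often. Each round ends at a stage that is not clean. Hence one of the finitely many inequalities is violated by more than $\varepsilon$ infinitely often. This proves (ii). ∎

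### 3.3 Proof of Theorem 3

We use Tarski's (1951) theorem that the first-order theory of the real field admits effective elimination of quantifiers.

If $D$ is a product of intervals, then $D^n$ is a product target whose blocks are single coordinates. Eq. (1) defines its value by a first-order formula with rational coefficients, and (i) follows.

Suppose now that $D$ is not a product of intervals. A closed convex set with nonempty interior is the intersection of its tangent half-spaces, namely its supporting half-spaces at points where the supporting hyperplane is unique (Rockafellar, 1970, Theorem 18.8). Hence $D$ has a boundary point $p$ whose outer normal $\nu$ is unique up to scale and has two nonzero coordinates, say $\nu_1$ and $\nu_2$.

If $\langle\nu,u\rangle<0$, then $p+\gamma u$ is interior to $D$ for all small $\gamma>0$. Otherwise, by convexity, the ray from $p$ in direction $u$ would miss the interior, and separating it from $D$ would give a second supporting hyperplane at $p$.

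Given $M$, take the game and the number $\varepsilon$ of Theorem 2. Consider the triangles

$$P_0:=\{(\xi,\zeta)\in[-2,2]^2:\xi\le\zeta\},\qquad P_1:=\{(\xi,\zeta)\in[-2,2]^2:\xi\ge\zeta+\varepsilon\},$$

and, with $e_1,e_2$ the first two unit vectors, the map

$$\psi(\xi,\zeta):=p+\gamma\Big(\frac{\xi-\varepsilon/2}{\nu_1}\,e_1-\frac{\zeta}{\nu_2}\,e_2\Big).$$

Then $\langle\nu,\psi(\xi,\zeta)-p\rangle=\gamma(\xi-\zeta-\varepsilon/2)$, so $\psi(P_1)$ is disjoint from $D$. For small $\gamma>0$ the three vertices of $P_0$, and hence all of $P_0$, are mapped into the interior of $D$.

Both properties survive small changes in the coefficients. There are therefore a map $\psi(\xi,\zeta)=o+\alpha\xi e_1+\beta\zeta e_2$ with rational coefficients and a rational $\delta>0$ such that $\psi(P_0)\subseteq D$ and every point of $\psi(P_1)$ is at distance at least $\delta$ from $D$. They can be found by enumeration, testing each candidate with Tarski's procedure.

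Replace each pair of coordinates $2k-1,2k$ by $d$ coordinates. The first has activity set $A_{2k-1}$ and payoff $o_1+\alpha z_{2k-1}$. The second has activity set $A_{2k}$ and payoff $o_2+\beta z_{2k}$. The rest are always active, with constant payoffs $o_3,\dots,o_d$. The vector of their averages is $\psi(\widehat Z^T_{2k-1},\widehat Z^T_{2k})$ once all have been active. By Theorem 2, $\mathrm{val}(D^n)=0$ if $M$ does not halt, and $\mathrm{val}(D^n)\ge\delta$ if it does. ∎

## Appendix

## A Exact Computation with Approximate Guards

Here we prove Proposition 1. An integer is represented by the height of a tower of exponentials. Errors by a factor of $K$ change the base of the tower, but a change of base is worth only a bounded number of levels, however high the tower is. The errors therefore do not accumulate.

One counter appears in no guard. It labels the edges used to join pieces of the program and to branch. We denote each other counter and its value by the same letter. Put $\lambda:=2K^2$ and $\Lambda:=K^2\lambda$.

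**Step 1: Loops.**

Let $P$ be a piece of program that increases a counter $U$ by one and does not change a counter $V$. The piece $\mathrm{Loop}(P;U,V)$ starts at a vertex with two options:

- execute $P$, pass the guard $U\le V$, and return to the start;
- pass the guard $V\le U$ and exit.

If no $K$-run can stay in $P$ forever, the same is true of the loop, since $U\le KV$ after each iteration. The value $U'$ at the exit satisfies

$$\max\{U,V/K\}\le U'\le\max\{U,KV\}.\tag{10}$$

If a $1$-run can always complete $P$, it can always complete the loop, and necessarily $U'=\max\{U,V\}$. When $P$ is just an increment of $U$, we write $U\uparrow V$ for the loop.

**Step 2: Towers.**

A *tower* consists of six counters $I,U,V,W,U^*,W^*$. Every increment of $U$ or of $W$ is immediately followed by $\lambda$ increments of the corresponding starred counter. The program begins with $\lambda-1$ increments of each starred counter. Thus $U^*=\lambda U$ and $W^*=\lambda W$ whenever a guard is examined. Define two pieces:

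$$\begin{aligned}\mathrm{Tick}&:\quad\text{increment }I;\quad V\uparrow U^*;\quad U\uparrow V.\\ \mathrm{Lift}&:\quad W\uparrow U;\quad\mathrm{Loop}(\mathrm{Tick};I,W^*).\end{aligned}$$

After the initial increments, the counters of a tower are changed only by lifts. By Step 1, no $K$-run stays in a lift forever, and a $1$-run can always complete one.

Consider a $K$-run. By Eq. (10), a tick multiplies $U$ by at least $\lambda/K^2=2$, and multiplies $\max\{U,V\}$ by at most $K^2\lambda=\Lambda$. Hence between ticks

$$2^{I-1}\le U\le\Lambda^{I-1}.$$

Also $W\le KU$ between lifts, by Eq. (10) and because $U$ never decreases. After the first part of a lift we therefore have $2^{I-1}/K\le W\le K\Lambda^{I-1}$. Applying Eq. (10) to the second part shows that a lift changes $I$ to a value $I'$ with

$$2^I\le I'\le\Lambda^I.\tag{11}$$

Define $E_\beta(0):=1$ and $E_\beta(k+1):=\beta^{E_\beta(k)}$. By Eq. (11), after $k$ lifts $E_2(k)\le I\le E_\Lambda(k)$.

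Choose $p$ with $E_2(p)\ge2\Lambda$. Then

$$E_2(k+p)\ge2\Lambda E_\Lambda(k),\qquad\forall k\ge0.\tag{12}$$

This holds for $k=0$. If it holds for $k$, then with $t=E_\Lambda(k)$ and using $2^\Lambda\ge2\Lambda$,

$$E_2(k+p+1)\ge2^{2\Lambda t}\ge(2\Lambda)^{2t}\ge2\Lambda\cdot\Lambda^t=2\Lambda E_\Lambda(k+1).$$

Towers will always be lifted $p$ times in a row. The *height* of a tower is the number of its lifts divided by $p$. Consider two towers, with counters $I_1$ and $I_2$, and the guard $I_1\le I_2$.

(A) If the first tower is higher than the second, no $K$-run passes the guard. Indeed, Eq. (12) gives $I_1\ge2\Lambda I_2>KI_2$.

(B) If the first tower is not higher than the second, a $1$-run passes the guard. Indeed, in a $1$-run the outcome of each loop is uniquely determined. So $I$ is a function of the height, the same for all towers, and by Eq. (11) this function is increasing.

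**Step 3: The simulation.**

Give each of the two registers of $M$ a positive tower and a negative tower, with counters $I^+$ and $I^-$. This makes $4\cdot6+1=25$ counters in all. The content of a register is represented by the height of its positive tower minus the height of its negative tower. Translate the instructions as follows.

- An addition lifts the positive tower $p$ times.
- A test has two branches. The zero branch passes the guard $I^+\le I^-$. The other branch lifts the negative tower $p$ times and then passes the guard $I^-\le I^+$.
- The halting instruction is a vertex with no outgoing edges.

Each piece or branch leads to the translation of the instruction that $M$ prescribes next.

By (A), a $K$-run cannot complete the wrong branch of a test. It also cannot stay forever in the translation of one instruction. An infinite $K$-run therefore follows the computation of $M$ for infinitely many instructions, which is impossible if $M$ halts. By (B), a $1$-run can always complete the correct branch. Hence there is an infinite $1$-run if $M$ does not halt. ∎
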